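\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{Prop}{Proposition}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\1}{\mathbf{1}_m}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}(\G)}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Err}{\mathrm{Err}_R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Exact Communication Complexity and a Transport Law for Decentralized Convex Optimization with Coupled Constraints}}
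\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many communication rounds are needed for convex optimization with coupled equality and inequality constraints, when $m$ agents solve proximal augmented Lagrangian subproblems and exchange multipliers. For every connected graph, every number of rounds, and every pattern of surpluses and deficits at the optimum, we give an exact formula for the best dimension-free error guarantee. The formula is governed by the cost $W$ of transporting the surpluses to the deficits along the graph. If the pattern has rank one, error $\varepsilon$ in the exact penalty function with parameter $R$ takes between $RW/\varepsilon-\diam$ and $RW/\varepsilon$ rounds. For arbitrary rank, this law holds up to a factor $O(\sqrt{\log m})$. Furthermore, we propose a self-tuning decentralized proximal method of multipliers that attains the optimal rate of every pattern up to logarithmic factors. It broadcasts one vector per round, allows inexact subproblems, and needs no knowledge of the pattern or of the global network.\\

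\noindent{\bf Keywords}: Distributed convex optimization, coupled constraints, communication complexity, optimal transport, adaptive penalty.
\end{abstract}

\section{Introduction}

In resource allocation, economic dispatch and many other applications, agents with private costs compete for common resources and can talk only to their neighbors. The standard model is
\begin{equation}\tag{\bf P}\label{P}
\min_{x_i\in\Omega_i}\ F(x)\triangleq\sum_{i=1}^m f_i(x_i)
\quad{\rm s.t.}\quad \sum_{i=1}^m G_i(x_i)\in\K\triangleq\{0_p\}\times\mR^q_-,
\end{equation}
where $G_i(x_i)=\mathrm{col}(A_ix_i-b_i,\,h_i(x_i))$, and only agent $i$ knows $f_i$, $G_i$ and $\Omega_i\subseteq\mR^{n_i}$. We ask how many rounds of communication \eqref{P} requires on a given network, and which feature of the data decides this number.

For coupled linear constraints, available methods include PDC-ADMM \cite{Chang16}, Mirror-P-EXTRA \cite{Nedic18} and Tracking-ADMM \cite{Falsone20}. For nonlinear inequalities, IPLUX \cite{Wu23} has an $O(1/k)$ rate in objective and feasibility. Our starting point is the decentralized proximal method of multipliers (DPMM) of Gong and Zhang \cite{GZ23}. It needs neither smoothness nor bounded local sets, exchanges one multiplier per round, and has an $o(1/k)$ rate for the squared first-order optimality residual. DPMM leaves the edge weights and the agents' penalties largely free, and its estimates involve an auxiliary variable $Z$ that enforces consensus. This leaves open how the parameters should be chosen and whether the dependence on $Z$ is intrinsic.

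The complexity literature describes the network by the condition number $\chi$ of its Laplacian. For non-smooth consensus problems, order $\sqrt\chi/\varepsilon$ rounds are sufficient and, on a suitably chosen graph, necessary \cite{Scaman18}; see also \cite{AS15,Lan20}. For coupled affine constraints, Yarmoshik et al.\ \cite{Yar25} proved matching bounds in the smooth strongly convex case. The recent works \cite{Yar26,Obz26} give non-smooth upper bounds for first-order oracles, without matching communication lower bounds. It is also known that the spectral gap can be a poor predictor when the data are not placed adversarially \cite{Vogels23}. Table {\bf\ref{table_1}} gives an overview.

\begin{table}[t]
\centering
\caption{Results under general convexity (E: equalities, I: inequalities).}
\label{table_1}
\begin{small}
\begin{tabular}{|c|c|c|c|}
\hline
Work & Coupling & Rate after $k$ rounds & Matching lower bound\\
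\hline
DPMM \cite{GZ23} & E, I & $o(1/k)$, squared residual & ---\\
IPLUX \cite{Wu23} & E, I & $O(1/k)$ & ---\\
\cite{Scaman18} & consensus & $O(\sqrt\chi/k)$ & in order, one graph per $\chi$\\
\cite{Yar26} & E & $O(\sqrt\chi/k)$ & ---\\
This paper & E, I & $RC_k(g)\le RW(g)/(k+1)$ & exact, every graph and $g$\\
\hline
\end{tabular}
\end{small}
\end{table}

In this paper, we read $Z$ as a flow of resources. At an optimum, agent $i$ has a net demand $g_i$, with $\sum_ig_i=0$, and $Z$ carries the surpluses to the deficits. We call $g$ the \emph{profile} of the solution and write $W(g)$ for the cost of the cheapest such flow. Our contribution has three parts.
\begin{enumerate}[\hspace{1em}$\bullet$]
\item We find the exact minimax error $RC_k(g)$ of $k$-round multiplier methods over all problems whose profile is congruent to $g$ (Theorem {\bf\ref{THM_1}}). The result holds for every graph, every $k$ and every $g$. The lower bound extends to randomized black-box algorithms with arbitrary messages.
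\item We show that $C_k(g)$ obeys a transport law (Theorem {\bf\ref{THM_2}}). For profiles of rank one, $W(g)$ is the earth mover's distance between supply and demand, and
\[
\frac{W(g)}{k+\diam}\le C_k(g)\le\frac{W(g)}{k+1}.
\]
A truncated transport cost determines $C_k(g)$ within a factor $2$ for all $k$, even below the diameter. For higher rank the loss is $O(\sqrt{\log m})$.
\item We propose a self-tuning DPMM in which the weight of an edge is proportional to the largest flow it has carried. This one algorithm is optimal up to logarithmic factors for all graphs and profiles (Theorem {\bf\ref{THM_3}}), and its iterates converge (Theorem {\bf\ref{THM_4}}).
\end{enumerate}

Several ingredients have precedents. Optimizing a method against Gram matrices comes from performance estimation \cite{DT14,DT20}, and our duality is in the spirit of Arveson's distance formula \cite{Arveson75}. Confining iterates to growing subspaces is the usual route to lower bounds \cite{AS15,Scaman18}; here the subspaces follow a transport potential. Locally adapted ADMM penalties appear in \cite{Song16,Xu17}, without optimality guarantees of the present kind. Our rule is motivated by Sherman's area-convex regularizer \cite{Sherman17} and by distance-based step sizes \cite{DoG23}.

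Section \ref{sec_2} states the assumptions, and Section \ref{sec_3} describes the methods. Section \ref{sec_4} contains the theorems and their proofs. Section \ref{sec_5} works out two examples, and Section \ref{sec_6} concludes.

Notation: Norms are Euclidean, $\mP_\Omega$ is the projection onto $\Omega$, $\delta_\Omega$ is its indicator function, and $\mathrm N_\Omega$ is its normal cone. We write $\K^\circ=\mR^p\times\mR^q_+$, $\K^\circ_R=\{y\in\K^\circ:\|y\|\le R\}$, $\Omega=\prod_i\Omega_i$, $\|\xi\|_\mH^2=\ip{\xi}{\mH\xi}$ and $\log_+=\max\{\log,0\}$. The \emph{minimax theorem} \cite{Sion58} is the statement that $\inf\sup=\sup\inf$ for a continuous convex-concave function on a product of two convex sets, one of which is compact.

\section{Network Model and Assumptions}\label{sec_2}

The agents are the nodes of an undirected graph $\G=(\V,\E)$. The neighbors of $i$ form the set $\N_i$, and $d(i,j)$ is the graph distance. Orient each edge arbitrarily and let $\U$ be the incidence operator, so that $(\U Y)_e=y_i-y_j$ for $e=(i,j)$ and $Y=\mathrm{col}(y_1,\dots,y_m)$. A \emph{flow} is a family of vectors $Z=(z_e)_{e\in\E}$.

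\begin{ass}[Graph connectivity]\label{ass_1}
$\G$ is connected and $m\ge2$.
\end{ass}

\begin{ass}[Convexity and solvability]\label{ass_2}
Each $f_i$ and each component of $h_i$ is a real-valued convex function. Each $\Omega_i$ is nonempty, closed and convex. Problem \eqref{P} attains its optimal value $F^*$.
\end{ass}

Both assumptions are in force throughout. Let
\[
\ell_i(x_i,y)=f_i(x_i)+\delta_{\Omega_i}(x_i)+\ip{y}{G_i(x_i)},\qquad
\mL(x,Y)=\sum_i\ell_i(x_i,y_i),
\]
and $\ell(x,y)=\mL(x,\1\otimes y)$. For a given $R>0$, the error of $x\in\Omega$ is
\begin{equation}\label{err}
\Err(x)\triangleq F(x)-F^*+R\,\dist\Big(\sum_iG_i(x_i),\K\Big)=\max_{y\in\K^\circ_R}\ell(x,y)-F^*.
\end{equation}

\begin{rem}\label{rem_1}
If \eqref{P} has a Lagrange multiplier $y^*$, as it does under Slater's condition, then $F(x)-F^*\ge-\|y^*\|\,\dist(\sum_iG_i(x_i),\K)$ on $\Omega$. Hence for $R>\|y^*\|$ the minimizers of $\Err$ are the solutions of \eqref{P}. For $R\ge2\|y^*\|$, we have $|F(x)-F^*|\le\Err(x)$, and the constraint violation is at most $2\Err(x)/R$.
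\end{rem}

\begin{defi}[Profile]
A family $g=(g_i)_{i\in\V}$ in a Euclidean space is \emph{balanced} if $\sum_ig_i=0$. Its \emph{rank} is the dimension of its span. Two families are \emph{congruent} if they have the same Gram matrix. A \emph{profile} of a feasible point $x^*$ is a balanced family with $G_i(x_i^*)-g_i\in\K$ for all $i$.
\end{defi}

One profile is $g_i=G_i(x_i^*)-\frac1m\sum_jG_j(x_j^*)$. When $q=0$, the only profile is $g_i=G_i(x_i^*)$.

\begin{defi}[Transport cost]
For balanced $g$ and $D>0$, let
\begin{align}
W(g)&=\min\Big\{\sum_e\|z_e\|:\ \U^\top Z=g\Big\},\notag\\
W_D(g)&=\min_Z\Big\{\sum_e\|z_e\|+\frac D2\sum_i\|g_i-(\U^\top Z)_i\|\Big\}.\label{W_primal}
\end{align}
\end{defi}

Both costs are invariant under congruence, and $W_D\le W$. Writing each norm as a maximum and applying the minimax theorem gives the Kantorovich--Rubinstein form
\begin{equation}\label{W_dual}
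W_D(g)=\max\Big\{\sum_i\ip{\pi_i}{g_i}:\ \|\pi_i-\pi_j\|\le1\ \ \forall (i,j)\in\E,\ \ \|\pi_i\|\le\frac D2\ \ \forall i\in\V\Big\}.
\end{equation}
The same formula without the bound on $\|\pi_i\|$ gives $W(g)$. A constant may be added to the potential $\pi$, so $W_D=W$ for $D\ge2\,\diam$. In rank one, $D\ge\diam$ suffices.

\section{Multiplier Methods and the Self-Tuning DPMM}\label{sec_3}

The local operation of DPMM is a step of the proximal method of multipliers \cite{Rock76}. Given $u\in\mR^{p+q}$, $x'\in\mR^{n_i}$ and $\alpha,\gamma>0$, agent $i$ computes the unique saddle point on $\mR^{n_i}\times\K^\circ$ of
\begin{equation}\label{saddle}
\ell_i(x,y)+\frac1{2\alpha}\|x-x'\|^2-\frac1{2\gamma}\|y-u\|^2.
\end{equation}
We refer to this operation as a \emph{call}. Its answer $(\widehat x,\widehat y)$ is characterized by
\begin{equation}\label{call}
\widehat x=\mathop{\arg\min}_x\Big\{\ell_i(x,\widehat y)+\frac1{2\alpha}\|x-x'\|^2\Big\},\qquad
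\widehat y=\mP_{\K^\circ}\big(u+\gamma G_i(\widehat x)\big).
\end{equation}
We translate the decision variables so that the starting point is $0$.

\begin{defi}[Multiplier method]\label{def_method}
Agent $i$ holds subspaces $\mathcal S_i\subseteq\mR^{p+q}$ and $\mathcal X_i\subseteq\mR^{n_i}$, initially $\{0\}$. In each stage $t=0,\dots,k$, it makes finitely many successive calls with $u\in\mathcal S_i$ and $x'\in\mathcal X_i$. Each call adjoins $\widehat y$ to $\mathcal S_i$ and $\widehat x$ to $\mathcal X_i$. Between two stages there is one communication round, which replaces $\mathcal S_i$ by $\sum_{j\in\N_i\cup\{i\}}\mathcal S_j$. At the end, agent $i$ outputs a point of $\mathcal X_i\cap\Omega_i$.
\end{defi}

This class contains DPMM started at zero with exact subproblems. It allows any weights, momentum, restarts or local inner loops, and any number of vectors per message.

Algorithm {\bf\ref{alg_1}} is the method we propose. Both endpoints of an edge $e$ store a flow $z_e$ and a scalar \emph{capacity} $c_e$. The two copies agree without extra messages.

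\begin{algorithm}[htbp]
\caption{Self-tuning DPMM (ST-DPMM)}\label{alg_1}
\DontPrintSemicolon
\SetKwInOut{Input}{Parameters}
\SetKwInOut{Output}{Initialization}
\Input{$R>0$ from \eqref{err}, any $\eta>0$, and any local $\alpha_i>0$.}
\Output{$x_i^0=0$, $y_i^0=0$, $z_e^0=0$, $c_e^1=\eta$.}
\For{$k=1,2,\dots$, each agent $i$ in parallel}{
Set $\beta_e^k=c_e^k/(6R)$ for $e\ni i$, and $\gamma_i^k=1/\big(3\sum_{e\ni i}\beta_e^k\big)$.\;
Set $\lambda_i^k=(\U^\top\widetilde Z^k)_i$, where $\widetilde z_e^k=z_e^{k-1}+\beta_e^k(\U Y^{k-1})_e$.\;
Find $\widehat x_i^k$, $y_i^k$ and $v_i^k$ such that
\begin{equation}\label{subproblem}
\begin{aligned}
&y_i^k=\mP_{\K^\circ_R}\big(y_i^{k-1}-\gamma_i^k\lambda_i^k+\gamma_i^kG_i(\widehat x_i^k)\big),\\
&v_i^k\in\partial_x\ell_i(\widehat x_i^k,y_i^k)+(\widehat x_i^k-x_i^{k-1})/\alpha_i,\\
&\alpha_i\|v_i^k\|\le\tfrac12\|\widehat x_i^k-x_i^{k-1}\|.
\end{aligned}
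\end{equation}\;
Set $x_i^k=\widehat x_i^k-\alpha_iv_i^k$, and output $\bar x_i^k=\frac1k\sum_{t=1}^k\widehat x_i^t$.\;
Broadcast $y_i^k$ to the neighbors.\;
Set $z_e^k=z_e^{k-1}+\beta_e^k(\U Y^k)_e$ and $c_e^{k+1}=\max\{c_e^k,\|z_e^k\|\}$ for $e\ni i$.\;
}
\end{algorithm}

With frozen weights, $v_i^k=0$ and $\K^\circ$ in place of $\K^\circ_R$, this is the unrelaxed DPMM for a weighted Laplacian. The saddle point of \eqref{saddle} on $\mR^{n_i}\times\K^\circ_R$, with $x'=x_i^{k-1}$ and $u=y_i^{k-1}-\gamma_i^k\lambda_i^k$, satisfies \eqref{subproblem} with $v_i^k=0$. The relative test and the correction of $x_i^k$ follow Solodov and Svaiter \cite{SS99}, and each agent checks its own test. See \cite{Zhu26} for a network-wide relative test.

\begin{rem}
For each $w$, $\mP_{\K^\circ_R}(w)=\theta\,\mP_{\K^\circ}(w)$ with some $\theta\in(0,1]$. An exact step of Algorithm {\bf\ref{alg_1}} is therefore a call with parameters $(\theta u,\theta\gamma)$. Thus exact ST-DPMM is a multiplier method, and $\bar x^k$ uses $k-1$ rounds.
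\end{rem}

\section{Complexity and Convergence Analysis}\label{sec_4}

\subsection{Exact Rate Under General Convexity}

A family of subspaces $(M_i^t)_{i\in\V,\,0\le t\le k}$ of a Euclidean space is called \emph{causal} if
\[
M_j^t\subseteq M_i^{t+1}\qquad\text{for all } j\in\N_i\cup\{i\},\ 0\le t<k.
\]
One may think of $M_i^t$ as the directions known to agent $i$ in stage $t$. Let $P_i^t$ be the orthogonal projector onto $M_i^t$. For balanced $g$, define
\begin{equation}\label{C_def}
C_k(g)\triangleq\sup\ \sum_{i=1}^m\ \min_{0\le t\le k}\ip{\psi}{P_i^tg_i'}.
\end{equation}
The supremum is over all Euclidean spaces and, in them, all causal families, all $g'$ congruent to $g$, and all $\psi$ with $\|\psi\|\le1$.

\begin{thm}\label{THM_1}
Let $g$ be balanced, $k\ge0$, and $R,\varepsilon>0$.
\begin{enumerate}[{\bf(a)}]
\item For each $\rho>0$ there is a $k$-round multiplier method, with all coefficients fixed in advance, whose output satisfies
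\[
\Err(x)\le R\,C_k(g)+\varepsilon
\]
on every problem \eqref{P} having an optimal solution of norm at most $\rho$ with a profile congruent to $g$.
\item There is a problem \eqref{P} with $q=0$, having an optimal solution of norm $\|g\|$ with a profile congruent to $g$, on which the output of every $k$-round multiplier method satisfies
\[
\Err(x)\ge R\,C_k(g)-\varepsilon.
\]
This holds even if the coefficients are chosen with full knowledge of the problem.
\end{enumerate}
\end{thm}

\begin{proof}
{\bf(a)} Fix a small $\delta>0$, a large integer $n$ and a large $\alpha>0$.

\emph{Step 1: averaging weights.} Consider the set of arrays $(\ip{\psi}{P_i^tg_i'})_{i,t}$ that occur in \eqref{C_def}. It is bounded. It is also convex: take the orthogonal sum of two configurations, and scale both $\psi$ and $g'$ by $\sqrt\theta$ in the first summand and by $\sqrt{1-\theta}$ in the second. Write each minimum in \eqref{C_def} as a minimum over a simplex. The minimax theorem, followed by a small perturbation, gives weights $\omega_{it}>0$ with $\sum_t\omega_{it}=1$ such that
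\begin{equation}\label{weights}
\sum_{i,t}\omega_{it}\ip{\psi}{P_i^tg_i'}\le C_k(g)+\delta
\end{equation}
for every configuration in \eqref{C_def}.

\emph{Step 2: the method.} Every agent makes $n$ calls per stage. Index the calls by $a=(i,t,s)$ with $1\le s\le n$, and put $\omega_a=\omega_{it}/n$. In a term indexed by $a$, the letter $i$ denotes the agent of $a$. Write $(j,t',s')\prec(i,t,s)$ if either $j=i$ and $(t',s')$ lexicographically precedes $(t,s)$, or $j\ne i$ and $t'+d(i,j)\le t$. This is a strict partial order.

Given scalars $T=(T_{ab})_{b\prec a}$, call $a$ uses $x'=0$, $\gamma=1$ and the vector $u_a$ below. It returns $(x_a,y_a)$, and we set
\[
u_a=\sum_{b\prec a}T_{ab}w_b,\qquad w_a=2y_a-u_a.
\]
Agent $i$ outputs $x_i=\sum_{t,s}\omega_{(i,t,s)}x_{(i,t,s)}$. This is a multiplier method.

Let $x^*$ be a solution as in the statement, and denote its profile again by $g$. Let $y\in\K^\circ_R$. The first relation in \eqref{call} and $G_i(x_i^*)-g_i\in\K$ give
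\[
\ell_i(x_a,y_a)\le f_i(x_i^*)+\ip{y_a}{g_i}+\|x_i^*\|^2/(2\alpha).
\]
The second relation gives $\ip{y-y_a}{G_i(x_a)}\le\ip{y-y_a}{y_a-u_a}$. Adding them, we obtain
\begin{align*}
\ell_i(x_a,y)-f_i(x_i^*)-\ip{y}{g_i}-\frac{\|x_i^*\|^2}{2\alpha}
&\le\ip{y-y_a}{y_a-u_a-g_i}\\
&=\tfrac14\|u_a-y+g_i\|^2-\tfrac14\|w_a-y-g_i\|^2.
\end{align*}
Multiply by $\omega_a$ and sum. By convexity and $\sum_ig_i=0$,
\begin{equation}\label{gap_Q}
\ell(x,y)-F^*\le Q(T,\Gamma)+\frac{\rho^2}{2\alpha},
\end{equation}
where $\Gamma$ is the Gram matrix of $(y,(g_i),(w_a))$ and
\[
Q(T,\Gamma)\triangleq\frac14\sum_a\omega_a\bigg(\Big\|\sum_{b\prec a}T_{ab}w_b-y+g_i\Big\|^2-\|w_a-y-g_i\|^2\bigg).
\]
The function $Q$ is convex in $T$ and linear in $\Gamma$. From now on the $w_a$ are arbitrary vectors, unrelated to $T$. We call a Gram matrix $\Gamma$ admissible if $\|y\|\le R$ and its $g$-block is the prescribed one.

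\emph{Step 3: the best $T$ for a given $\Gamma$.} Realize an admissible $\Gamma$ by vectors. Let $\Pi_a$ be the projector onto $\mathrm{span}\{w_b:b\prec a\}$, and $\Pi_a^+$ the projector onto this span enlarged by $w_a$. Choose $T$ so that $\sum_{b\prec a}T_{ab}w_b=\Pi_a(y-g_i)$. Since $w_a$ lies in the range of $\Pi_a^+$, the bracket in $Q$ is at most
\begin{align*}
&\|y-g_i\|^2-\|\Pi_a(y-g_i)\|^2-\|y+g_i\|^2+\|\Pi_a^+(y+g_i)\|^2\\
&\qquad=-4\ip{y}{g_i}+4\ip{y}{\Pi_ag_i}+\big(\|\Pi_a^+(y+g_i)\|^2-\|\Pi_a(y+g_i)\|^2\big).
\end{align*}
We sum the three terms with weights $\omega_a/4$. The first sums to zero. For fixed $s$, the ranges of $\Pi_{(i,t,s)}$ form a causal family, because $(j,t,s)\prec(i,t+1,s)$ for $j\in\N_i\cup\{i\}$. By \eqref{weights}, the second term contributes at most $R(C_k(g)+\delta)$. The third term is nonnegative, and $\Pi_a^+\preceq\Pi_{a'}$ when $a'$ is the next call of the same agent. Its sum over the calls of agent $i$ is therefore at most $\|y+g_i\|^2$. As $\omega_a\le1/n$,
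\[
\inf_TQ(T,\Gamma)\le\tau\triangleq R\big(C_k(g)+\delta\big)+\frac1{4n}\sum_i(R+\|g_i\|)^2.
\]

\emph{Step 4: one $T$ for all $\Gamma$.} For $B\ge1$, the admissible $\Gamma$ with $\max_a\|w_a\|\le B$ form a compact convex set. By the minimax theorem, some $T^B$ satisfies $Q(T^B,\Gamma)\le\tau+\delta$ on this set. Test this inequality with $y=0$, one vector $w_b$ of norm $B$ orthogonal to all $g_i$, and all other $w_a=0$. It gives
\[
\sum_{a\succ b}\omega_a(T^B_{ab})^2\le\omega_b+4(\tau+\delta)/B^2.
\]
Hence $T^B$ has a cluster point $T$ as $B\to\infty$, and $Q(T,\Gamma)\le\tau+\delta$ for every admissible $\Gamma$. For this $T$, \eqref{err} and \eqref{gap_Q} yield $\Err(x)\le\tau+\delta+\rho^2/(2\alpha)$. This is at most $RC_k(g)+\varepsilon$ for suitable $\delta$, $n$ and $\alpha$.

{\bf(b)} Take a configuration in some $\mR^p$ whose value in \eqref{C_def} is at least $C_k(g)-\varepsilon/R$, and write $g$ for $g'$. Define
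\begin{equation}\label{hard}
f_i=0,\qquad G_i(x_i)=x_i,\qquad \Omega_i=\conv\{P_i^0g_i,\dots,P_i^kg_i,\,g_i\},\qquad\K=\{0\}.
\end{equation}
Then $x^*=g$ is optimal and has profile $g$.

The subspaces of agent $i$ are nested, so $P_i^t\Omega_i\subseteq\Omega_i$. Consequently $\mP_{\Omega_i}$ maps $M_i^t$ into itself. Indeed, for $w\in M_i^t$, the point $P_i^t\mP_{\Omega_i}(w)$ belongs to $\Omega_i$ and is at least as close to $w$ as $\mP_{\Omega_i}(w)$ is, so the two points coincide. A call on \eqref{hard} returns
\[
\widehat x=\mP_{\Omega_i}\Big(\frac{x'-\alpha u}{1+\alpha\gamma}\Big),\qquad\widehat y=u+\gamma\widehat x.
\]
By induction and causality, $\mathcal S_i$ and $\mathcal X_i$ are contained in $M_i^t$ throughout stage $t$. The output thus satisfies $x_i=P_i^kx_i\in\conv\{P_i^tg_i:0\le t\le k\}$, and
\[
\Err(x)=R\Big\|\sum_ix_i\Big\|\ge R\sum_i\min_{0\le t\le k}\ip{\psi}{P_i^tg_i}\ge RC_k(g)-\varepsilon.\qedhere
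\]
\end{proof}

\begin{rem}
Adding a ball of radius $\delta$ to each $\Omega_i$ in \eqref{hard} preserves the argument and lowers the bound by at most $Rm\delta$. So part {\bf(b)} also holds under the Slater condition of {\rm\cite{GZ23}}. As is usual for dimension-free bounds, the number $p$ of constraints in the hard problem may grow with $k$. Nothing is claimed about $k\to\infty$ with $p+q$ fixed.
\end{rem}

The restriction to linear spans can be removed by a random rotation, as in \cite{WS16}.

\begin{Prop}\label{PROP_1}
Consider a randomized algorithm that exchanges arbitrary messages in $k$ rounds, accesses the data only through calls, and outputs $x\in\Omega$. Suppose that, whatever the dimensions and the answers, it makes at most $n$ calls, each with $\|u\|+\|x'\|/\alpha\le\Lambda$. Then for every balanced $g$ and $\varepsilon>0$ there is a problem with $q=0$, with $0\le F\le\varepsilon$ on $\Omega$, and with a feasible point of profile congruent to $g$, on which $\|\sum_iG_i(x_i)\|\ge C_k(g)-\varepsilon$ with probability at least $1-\varepsilon$.
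\end{Prop}

\begin{proof}
Take a configuration in $\mR^N$ of value at least $C_k(g)-\varepsilon/2$, write $g$ for $g'$, and put $P_i^{k+1}=I$. Let $J:\mR^N\to\mR^p$ be a uniformly random linear isometry. For small $\delta>0$, set
\[
\Omega_i^t=J\,\conv\{P_i^sg_i:s\le t\},\quad\Omega_i=\Omega_i^{k+1},\quad G_i(x_i)=x_i,\quad f_i(x_i)=\delta\ip{Jg_i}{x_i}.
\]
A call minimizes $\ip{\delta Jg_i+w}{x}+\frac12(\gamma+1/\alpha)\|x\|^2$ over $\Omega_i$, where $w=u-x'/\alpha$.

Consider the ideal run in which the calls of stage $t$ are answered using $\Omega_i^t$ instead. By causality, what agent $i$ sees up to stage $t$ depends only on the random bits and on the restriction of $J$ to $M_i^t$. Conditionally on these, for $s>t$ the vector $d_s=J(P_i^s-P_i^t)g_i$ is uniform on a sphere in a subspace of dimension at least $p-N$. Hence, with probability tending to $1$ as $p\to\infty$, we have $|\ip{w}{d_s}|\le\delta\|d_s\|^2$ for all calls and all such $s$.

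On this event $\ip{\delta Jg_i+w}{d_s}\ge0$. Projecting a point of $\Omega_i$ onto $JM_i^t$ then gives a point of $\Omega_i^t$ with no larger objective in the call. Thus the real run equals the ideal run.

Finally, write the output as $x_i=x_i^\flat+\theta_id_i'$, where $x_i^\flat\in\Omega_i^k$ and $d_i'=J(I-P_i^k)g_i$. The same conditioning shows that $|\ip{x_i}{d_i'}|\le\delta\|x_i\|\|d_i'\|$ with probability tending to $1$. Since $x_i^\flat\perp d_i'$ and $\|x_i\|\le\|g_i\|$, we get $\|\theta_id_i'\|\le\delta\|g_i\|$. Pairing $\sum_ix_i$ with $J\psi$ gives $\|\sum_ix_i\|\ge C_k(g)-\varepsilon/2-\delta\sum_i\|g_i\|$. Choose $\delta$ small, then $p$ large, and fix a suitable $J$ by averaging.
\end{proof}

\subsection{The Transport Law}

Formula \eqref{C_def} ranges over families of subspaces in all dimensions. The next theorem reduces it to a flow problem on $\G$.

\begin{thm}\label{THM_2}
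Let $g$ be balanced of rank $r\ge1$, and let $\kappa=\sqrt{\min\{r,\,2+4\log(m+1)\}}$. For all integers $k\ge0$ and $D\ge1$,
\begin{equation}\label{law}
\frac{W_D(g)}{\kappa\,(k+D)}\le C_k(g)\le\frac{W_{k+1}(g)}{k+1}.
\end{equation}
In particular, the upper bound is tight within a factor $2\kappa$. If $r=1$, the least $k$ with $RC_k(g)\le\varepsilon$ satisfies
\begin{equation}\label{rounds}
\frac{R\,W(g)}{\varepsilon}-\diam\le k\le\frac{R\,W(g)}{\varepsilon}.
\end{equation}
\end{thm}

\begin{proof}
\emph{Upper bound.} Given a configuration in \eqref{C_def}, let $S_i=\sum_{t=0}^kP_i^t$, so that $0\preceq S_i\preceq(k+1)I$. For neighbors $i,j$, we have $P_j^t\preceq P_i^{t+1}$ for $t<k$, and $P_j^k\preceq I$. Hence $S_j\preceq S_i+I$, and by symmetry $\|S_i-S_j\|\le1$. The potential $\pi_i=S_i\psi-\frac{k+1}2\psi$ is thus feasible in \eqref{W_dual} with $D=k+1$. Bounding each minimum by an average, we obtain
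\[
\sum_i\min_t\ip{\psi}{P_i^tg_i'}\le\frac1{k+1}\sum_i\ip{\pi_i}{g_i'}\le\frac{W_{k+1}(g)}{k+1}.
\]

\emph{Lower bound for scalars.} Let $g_i\in\mR$. After a shift by $D/2$, the constraints in \eqref{W_dual} read $0\le\pi_i\le D$ and $|\pi_i-\pi_j|\le1$. This system is totally unimodular, so there is an integer optimal potential $\pi$. Put $N=k+D$, and let $a_1,\dots,a_N,b_1,\dots,b_N$ be an orthonormal basis of $\mR^{2N}$. Define
\[
M_i^t=\mathrm{span}\big(\{a_l:l\le t+\pi_i\}\cup\{b_l:l\le t+D-\pi_i\}\big).
\]
This family is causal because $|\pi_i-\pi_j|\le1$ on edges. Take the unit vectors
\[
\nu=\frac1{\sqrt{2N}}\sum_l(a_l-b_l),\qquad\psi=\frac1{\sqrt{2N}}\sum_l(a_l+b_l),
\]
and $g_i'=g_i\nu$. For every $0\le t\le k$,
\begin{equation}\label{flat}
\ip{\psi}{P_i^tg_i'}=g_i\,\frac{(t+\pi_i)-(t+D-\pi_i)}{2N}=\frac{g_i(\pi_i-D/2)}{N}.
\end{equation}
The right side does not depend on $t$, and its sum over $i$ is $W_D(g)/N$.

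\emph{Lower bound in rank $r$.} We may assume $g_i\in\mR^r$. For $\sigma\in\{\pm1\}^r$, put $g_i^\sigma=\ip{g_i}{\sigma}$. Form the orthogonal sum of the $2^r$ causal families built for the scalar profiles $g^\sigma$. The family $g_i'=2^{-r/2}(g_i^\sigma\nu)_\sigma$ is congruent to $g$. Use the unit test vector $(\mu_\sigma\psi)_\sigma$, with $\mu_\sigma$ proportional to $W_D(g^\sigma)$. By \eqref{flat},
\begin{equation}\label{rad}
C_k(g)\ge\frac1N\big(\mathbb E\,W_D(g^\sigma)^2\big)^{1/2},
\end{equation}
where $\sigma$ is uniformly distributed.

Now let $\pi$ be optimal in \eqref{W_dual} for $g$. Let $L(\sigma)$ be the largest of the numbers $|\ip{\pi_i-\pi_j}{\sigma}|$ for $(i,j)\in\E$ and $\frac2D|\ip{\pi_i}{\sigma}|$ for $i\in\V$. By \eqref{W_dual} for $g^\sigma$,
\[
W_D(g)=\mathbb E\sum_i\ip{\pi_i}{\sigma}g_i^\sigma\le\mathbb E\big[L(\sigma)W_D(g^\sigma)\big]\le(\mathbb EL^2)^{1/2}\big(\mathbb E\,W_D(g^\sigma)^2\big)^{1/2}.
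\]
Here $L$ is the maximum of at most $m(m+1)/2$ terms $|\ip{w}{\sigma}|$ with $\|w\|\le1$. Thus $L^2\le r$. Hoeffding's inequality gives $\mathbb P(L^2>s)\le m(m+1)e^{-s/2}$, and integration yields $\mathbb EL^2\le2+4\log(m+1)$. So $\mathbb EL^2\le\kappa^2$, and \eqref{rad} proves \eqref{law}.

The last two claims follow by taking $D=k+1$ and $D=\diam$, respectively.
\end{proof}

\begin{rem}
The constant $1$ in \eqref{rounds} does not extend to every rank. On the complete graph, let $P^t$ project onto $\sum_jM_j^t$, with $P^{-1}=0$, and let $S=\sum_{t=0}^kP^t$. Then $P^{t-1}\preceq P_i^t\preceq P^t$, so $S-I\preceq S_i\preceq S$ and $(k+1)C_k(g)\le\frac12\sum_i\|g_i\|$. For $g_i=e_i-\frac1m\1\in\mR^m$, the right side is $\frac12\sqrt{m(m-1)}$. The potential $\pi_i=e_i/\sqrt2$ gives $W(g)\ge(m-1)/\sqrt2$, which is larger when $m\ge3$.
\end{rem}

\subsection{Near-Optimal Rate of ST-DPMM}

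The method of Theorem {\bf\ref{THM_1}(a)} depends on $\G$ and on the Gram matrix of $g$, and it sends many vectors per round. We now show that ST-DPMM avoids these requirements at a logarithmic cost. Let $\xi^k=(x^k,Y^k,Z^k)$. Let $\mH_k$ be the diagonal matrix with entries $1/\alpha_i$, $1/\gamma_i^k$ and $1/\beta_e^k$ on the blocks $x_i$, $y_i$ and $z_e$. Put
\[
\Delta_k^2=\sum_i\Big(\frac3{4\alpha_i}\|\widehat x_i^k-x_i^{k-1}\|^2+\frac1{3\gamma_i^k}\|y_i^k-y_i^{k-1}\|^2\Big)+\sum_e\beta_e^k\|(\U Y^{k-1})_e\|^2.
\]
For $\xi=(x,\1\otimes y,Z)$ with $x\in\Omega$ and $y\in\K^\circ_R$, define
\[
\mathrm{gap}_k(\xi)=\ell(\widehat x^k,y)-\mL(x,Y^k)+\ip{\U Y^k}{Z}.
\]

\begin{lem}\label{LEM_1}
For every such $\xi$ and every $k\ge1$,
\begin{equation}\label{one_step}
2\,\mathrm{gap}_k(\xi)+\Delta_k^2\le\|\xi^{k-1}-\xi\|_{\mH_k}^2-\|\xi^k-\xi\|_{\mH_k}^2.
\end{equation}
\end{lem}

\begin{proof}
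By \eqref{subproblem}, $(x_i^{k-1}-x_i^k)/\alpha_i\in\partial_x\ell_i(\widehat x_i^k,y_i^k)$ and $\|x_i^k-\widehat x_i^k\|\le\frac12\|x_i^{k-1}-\widehat x_i^k\|$. Hence
\begin{align*}
\ell_i(\widehat x_i^k,y_i^k)-\ell_i(x_i,y_i^k)&\le\frac1{\alpha_i}\ip{x_i^{k-1}-x_i^k}{\widehat x_i^k-x_i}\\
&\le\frac1{2\alpha_i}\Big(\|x_i^{k-1}-x_i\|^2-\|x_i^k-x_i\|^2-\tfrac34\|\widehat x_i^k-x_i^{k-1}\|^2\Big).
\end{align*}
The projection in \eqref{subproblem} gives
\begin{align*}
\ell_i(\widehat x_i^k,y)-\ell_i(\widehat x_i^k,y_i^k)&\le\ip{\lambda_i^k}{y-y_i^k}\\
&\quad+\frac1{2\gamma_i^k}\Big(\|y_i^{k-1}-y\|^2-\|y_i^k-y\|^2-\|y_i^k-y_i^{k-1}\|^2\Big).
\end{align*}
Write $a_e^k=(\U Y^k)_e$. Then $\sum_i\ip{\lambda_i^k}{y-y_i^k}+\ip{\U Y^k}{Z}=\sum_e\ip{a_e^k}{z_e-\widetilde z_e^k}$. The update of $z_e$ shows that
\[
\ip{a_e^k}{z_e-\widetilde z_e^k}=\frac{\|z_e^{k-1}-z_e\|^2-\|z_e^k-z_e\|^2}{2\beta_e^k}+\frac{\beta_e^k}2\big(\|a_e^k-a_e^{k-1}\|^2-\|a_e^{k-1}\|^2\big).
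\]
Finally, the choice of $\gamma_i^k$ implies
\[
\sum_e\beta_e^k\|a_e^k-a_e^{k-1}\|^2\le\sum_i\frac2{3\gamma_i^k}\|y_i^k-y_i^{k-1}\|^2.
\]
Adding these relations proves \eqref{one_step}.
\end{proof}

Since $\mH_k$ varies, \eqref{one_step} does not telescope. Raising a capacity causes a loss in the $Y$-block. However, a capacity is raised only when the flow reaches it, and then the $Z$-block supplies a larger gain, up to a logarithmic term.

\begin{lem}\label{LEM_2}
For every such $\xi$ and every $k\ge1$,
\begin{equation}\label{summed}
\sum_{t=1}^k\Big(\mathrm{gap}_t(\xi)+\frac{\Delta_t^2}2\Big)\le\sum_i\frac{\|x_i\|^2}{2\alpha_i}
+R\sum_e\Big(\frac\eta2+6\|z_e\|+\varphi_e(c_e^{k+1})\Big),
\end{equation}
where $\varphi_e(c)=8\|z_e\|\log(c/\eta)-(c-\eta)$.
\end{lem}

\begin{proof}
We sum one half of \eqref{one_step}, block by block. The $x$-block telescopes.

In the $Y$-block, $1/\gamma_i^t$ is nondecreasing in $t$ and $\sum_i1/\gamma_i^t=\sum_ec_e^t/R$. Moreover, $\|y_i^0-y\|\le R$ and $\|y_i^t-y\|\le2R$. Summation by parts bounds this block by
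\begin{equation}\label{Y_block}
R\sum_e\Big(\frac\eta2+2(c_e^{k+1}-\eta)\Big).
\end{equation}

In the $Z$-block, fix an edge and drop its index. Let $b^t=\ip{z}{z^t}-\frac12\|z^t\|^2$, so that $b^0=0$. The edge contributes
\[
6R\sum_{t=1}^k\frac{b^t-b^{t-1}}{c^t}=6R\bigg(\frac{b^k}{c^{k+1}}+\sum_{t=1}^kb^t\Big(\frac1{c^t}-\frac1{c^{t+1}}\Big)\bigg).
\]
We have $b^k/c^{k+1}\le\|z\|$, because $\|z^k\|\le c^{k+1}$. Also $\|z^t\|\le\|z^{t-1}\|+2R\beta^t\le\frac43c^t$, so $c^{t+1}\le\frac43c^t$. A term of the last sum vanishes unless $c^{t+1}>c^t$. In that case $\|z^t\|=c^{t+1}$, and the term is at most
\[
\Big(\|z\|-\frac{c^{t+1}}2\Big)\frac{c^{t+1}-c^t}{c^t}\le\frac43\|z\|\log\frac{c^{t+1}}{c^t}-\frac{c^{t+1}-c^t}2.
\]
The edge therefore contributes at most
\[
R\Big(6\|z\|+8\|z\|\log\frac{c^{k+1}}\eta-3(c^{k+1}-\eta)\Big).
\]
Adding \eqref{Y_block} gives \eqref{summed}.
\end{proof}

\begin{thm}\label{THM_3}
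For every $k\ge1$, every optimal solution $x^*$ and every profile $g$ of $x^*$, Algorithm {\bf\ref{alg_1}} satisfies
\begin{equation}\label{adaptive}
\Err(\bar x^k)\le\frac{8R\,W_k(g)}k\Big(1+\log_+\frac{8W_k(g)}\eta\Big)+\frac1{2k}\Big(R\eta|\E|+\sum_i\frac{\|x_i^*\|^2}{\alpha_i}\Big).
\end{equation}
\end{thm}

\begin{proof}
Let $Z$ be optimal in \eqref{W_primal} with $D=k$, let $y\in\K^\circ_R$, and put $\xi=(x^*,\1\otimes y,Z)$. Since $G_i(x_i^*)-g_i\in\K$, we have $\mL(x^*,Y^t)\le F^*+\ip{Y^t}{g}$. Therefore
\[
\mathrm{gap}_t(\xi)\ge\ell(\widehat x^t,y)-F^*-R\sum_i\|g_i-(\U^\top Z)_i\|.
\]
On $[\eta,\infty)$, the function $\varphi_e$ is maximized at $\max\{\eta,8\|z_e\|\}$. Since $\|z_e\|\le W_k(g)$, it follows that $\varphi_e\le8\|z_e\|\log_+(8W_k(g)/\eta)$. Insert both estimates into \eqref{summed}, divide by $k$, and use the convexity of $\ell(\cdot,y)$. Note that
\[
6\sum_e\|z_e\|+k\sum_i\|g_i-(\U^\top Z)_i\|\le8W_k(g).
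\]
Maximizing over $y\in\K^\circ_R$ proves \eqref{adaptive}.
\end{proof}

By Theorem {\bf\ref{THM_2}}, $W_k(g)/k\le2\kappa\,C_{k-1}(g)$. The first term of \eqref{adaptive} is thus within a factor $16\kappa(1+\log_+(8W(g)/\eta))$ of the best guarantee of any multiplier method with the same number of rounds, even one designed for the given graph and profile. The second term can be made as small as desired. Decreasing $\eta$ costs only a logarithm, and increasing $\alpha_i$ affects only the local work.

\subsection{Convergence of the Iterates and Linear Rate}

Self-tuning preserves the primal-dual convergence of DPMM. With $G_d(x)=\mathrm{col}(G_i(x_i))_{i=1}^m$, define
\[
\Phi_R(x,Y,Z)=\left(\begin{array}{c}
\partial_x\mL(x,Y)\\
-G_d(x)+\mathrm N_{(\K^\circ_R)^m}(Y)+\U^\top Z\\
-\U Y
\end{array}\right).
\]
Where all $\|y_i\|<R$, this is the optimality operator of \cite{GZ23}, written with the incidence matrix.

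\begin{thm}\label{THM_4}
Suppose that \eqref{P} has a Lagrange multiplier $y^*$ with $\|y^*\|<R$.
\begin{enumerate}[{\bf(a)}]
\item The capacities converge, and $\xi^k$ converges to a zero $\xi^\infty=(x^\infty,\1\otimes y^\infty,Z^\infty)$ of $\Phi_R$. The point $x^\infty$ solves \eqref{P}, and $y^\infty$ is a Lagrange multiplier.
\item Suppose also that $\dist(\xi,\Phi_R^{-1}(0))\le\mu\,\dist(0,\Phi_R(\xi))$ for some $\mu$ and all $\xi$ near $\xi^\infty$. Then $\dist(\xi^k,\Phi_R^{-1}(0))\to0$ at a linear rate.
\end{enumerate}
\end{thm}

\begin{proof}
{\bf(a)} Let $x^*$ be optimal, and choose $Z^*$ with $(\U^\top Z^*)_i=G_i(x_i^*)-\frac1m\sum_jG_j(x_j^*)$. Then $(x^*,\1\otimes y^*,Z^*)$ is a zero of $\Phi_R$. Every zero $\xi=(x,\1\otimes y,Z)$ satisfies
\[
\mathrm{gap}_k(\xi)\ge\ip{\1\otimes y-Y^k}{G_d(x)-\U^\top Z}\ge0.
\]
Each $\varphi_e$ is bounded above and tends to $-\infty$ at infinity. So \eqref{summed} shows that the nondecreasing capacities are bounded and that $\sum_k\Delta_k^2<\infty$. Hence $\mH_k$ tends to a positive definite matrix, and $\mH_{k+1}\preceq(1+\epsilon_k)\mH_k$ with the summable sequence $\epsilon_k=\sum_e(c_e^{k+1}-c_e^k)/\eta$. By Lemma {\bf\ref{LEM_1}}, every zero $\xi$ satisfies
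\begin{equation}\label{fejer}
\|\xi^k-\xi\|_{\mH_{k+1}}^2\le(1+\epsilon_k)\big(\|\xi^{k-1}-\xi\|_{\mH_k}^2-\Delta_k^2\big).
\end{equation}
Thus $\{\xi^k\}$ is bounded, and the left side of \eqref{fejer} converges.

Put $\widehat\xi^k=(\widehat x^k,Y^k,Z^{k-1})$. By \eqref{subproblem}, $\Phi_R(\widehat\xi^k)$ contains the vector with blocks
\[
\frac{x_i^{k-1}-x_i^k}{\alpha_i},\qquad\frac{y_i^{k-1}-y_i^k}{\gamma_i^k}+\big(\U^\top(Z^{k-1}-\widetilde Z^k)\big)_i,\qquad-\U Y^k.
\]
Consequently,
\begin{equation}\label{residual}
\|\widehat\xi^k-\xi^{k-1}\|+\dist(0,\Phi_R(\widehat\xi^k))=O(\Delta_k).
\end{equation}
The graph of $\Phi_R$ is closed, so every cluster point $\xi^\infty$ of $\{\xi^k\}$ is a zero. Using it in \eqref{fejer} shows that $\xi^k\to\xi^\infty$.

Summing the second block of $\Phi_R$ over the agents shows that $(x^\infty,y^\infty)$ is a saddle point of $\ell$ on $\Omega\times\K^\circ_R$. So $x^\infty$ minimizes $\Err$, and it solves \eqref{P} by Remark {\bf\ref{rem_1}}. Moreover, $\inf_x\ell(x,y^\infty)=F^*$, so $y^\infty$ is a Lagrange multiplier.

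{\bf(b)} Let $d_k$ be the $\mH_{k+1}$-distance from $\xi^k$ to $\Phi_R^{-1}(0)$. By \eqref{residual} and the hypothesis, $\Delta_k^2\ge\theta d_{k-1}^2$ for some $\theta\in(0,1)$ and all large $k$. Then \eqref{fejer} gives $d_k^2\le(1+\epsilon_k)(1-\theta)d_{k-1}^2$, and $\epsilon_k\to0$.
\end{proof}

\section{Examples}\label{sec_5}

We compare the transport law with spectral bounds in two analytical examples. The target is an error of $\varepsilon$ per agent, that is, $\Err\le m\varepsilon$.

\subsection{Example 1}

Let $\G$ be a cycle with $m$ divisible by $4$, and let $g_i=\pm1$. If the signs alternate, then $W_1(g)=W(g)=m/2$. Theorem {\bf\ref{THM_2}} gives exactly $C_k(g)=m/(2(k+1))$. About $R/(2\varepsilon)$ rounds are necessary and sufficient, however long the cycle is.

If instead each sign occupies half of the cycle, then $W(g)=m^2/8$. By \eqref{rounds}, the number of rounds lies between $Rm/(8\varepsilon)-m/2$ and $Rm/(8\varepsilon)$. The two cases have the same graph and the same $|g_i|$, so no bound in terms of these quantities can be sharp for both.

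\subsection{Example 2}

Let $\|g_i\|\le M$ on an arbitrary graph, and let $\chi=\lambda_{\max}/\lambda_2$ for its Laplacian. The least-norm flow has $\|Z\|\le\|g\|/\sqrt{\lambda_2}$, and $2|\E|\le m\lambda_{\max}$. Hence
\[
W(g)\le\sqrt{|\E|}\,\|Z\|\le mM\sqrt{\chi/2}.
\]
The familiar count $O(\sqrt\chi\,RM/\varepsilon)$ thus follows from the transport law by the Cauchy--Schwarz inequality.

The loss in this step can be large. For two cliques of size $m/2$ joined by one edge, $\chi\ge m^2/8$. Routing everything to an endpoint of that edge shows that $W(g)\le2mM$. With $\eta=M/m$ and large $\alpha_i$, ST-DPMM needs $O((RM/\varepsilon)\log m)$ rounds, whereas the spectral count is of order at least $mRM/\varepsilon$.

\section{Conclusion}\label{sec_6}

We have determined the exact dimension-free communication complexity of multiplier methods for \eqref{P}, for every graph and every profile. It is governed by the cost of transporting the optimal demands along the graph, with leading constant $1$ in rank one. A local rule for the edge weights makes DPMM optimal for all profiles at once, up to logarithmic factors. We have not determined the sharp value of $\kappa$ in higher rank, nor whether a method that does not know the profile must pay the logarithm in \eqref{adaptive}.

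\end{document}
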